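\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}

\title[The noise threshold for topological Hopf detection]{The Noise Threshold for Topological Detection of Hopf Bifurcations: An Exact Limit Law for Maximum Persistence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when the cycle born at a Hopf bifurcation separates from observational noise in the Vietoris--Rips barcode of a long-window delay reconstruction. Consider $N$ delay vectors of dimension $m\ge N^{1-o(1)}$, formed from an oscillation of amplitude $A$ in Gaussian noise of variance $\sigma^2$, and let $\beta$ be the limit of $(A^2/2\sigma^2)\sqrt{m/\log N}$. For every $\beta$ and every coefficient field, we find the limit of the normalized maximum persistence in degree one. Pure noise gives $(1-1/\sqrt2)\,\sigma\sqrt{\log N}$ to first order, and this value is unchanged up to an explicit constant $\beta_c\approx0.0457$. Above $\beta_c$, exactly one bar is longer. The constant comes from Archimedes' triangulation of the disc by repeated bisection. For a record of length $n$ with $m\asymp N$, the bar separates at distance of order $\sqrt{\log n/n}$ from the Hopf point, although the periodogram reveals the oscillation at distance of order $\log n/n$. A main step is a vanishing theorem, in every characteristic, for the first homology of clique complexes of random Toeplitz graphs.
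\end{abstract}

\maketitle

\section{Introduction}

At a supercritical Hopf bifurcation, an equilibrium gives way to a periodic orbit whose amplitude grows from zero \cite{Kuz}. Close to the critical parameter, the oscillation is therefore weaker than any fixed measurement noise. The accuracy with which a method can locate the transition depends on how weak an oscillation it can recover from a long record.

Persistent homology approaches this problem through geometry. A periodic signal traces a loop in delay coordinates, and the longest one-dimensional bar measures how prominent that loop is. Perea and Harer \cite{PH} developed the theory of this statistic for periodic signals, and persistence has been applied to dynamical transitions in \cite{BG,TMK}. Barrios, Ech\'avez and \'Alvarez \cite{BEA} used the maximum persistence as a criterion for Hopf bifurcations and proved sufficient conditions for detection. Their argument treats noise as a worst-case displacement of the point cloud. For $n$ samples with Gaussian noise of size $\sigma$, it requires an amplitude of order at least $\sigma\sqrt{\log n}$. They ask how embedding parameters and noise govern localization, and they attribute the limited resolution of the criterion to the detection problem itself.

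The topology created by noise has been studied mainly under independence assumptions. Extremal bars of random geometric complexes in fixed dimension are treated in \cite{BKS,BS}, those of Erd\H os--R\'enyi clique filtrations in \cite{AK}, and barcodes of randomly distorted distances in \cite{Dist}. Damrich, Berens and Kobak \cite{DBK} observed that high-dimensional noise makes the bar of a circle disappear among spurious bars, and they measured this by the gap between the two longest bars. Hiraoka, Imoto, Kanazawa and Liu \cite{HIKL} analyzed the effect for a fixed number of points with independent noise vectors. These results do not apply to delay vectors, which overlap and so share their noise.

Spectral methods provide a benchmark. The maximum of the periodogram, studied since Fisher \cite{Fis}, detects an oscillation of unknown frequency once $A^2$ is a large multiple of $\sigma^2\log n/n$. To our knowledge, no corresponding threshold was known for maximum persistence of a delay reconstruction, nor was its asymptotic size under pure noise.

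We determine both for long windows. Theorem~\ref{thm:main} gives the limit of the normalized maximum persistence at every signal strength on the critical scale. Proposition~\ref{prop:critical} shows that this limit stays at the noise value up to an explicit constant and then leaves it. The behavior resembles the separation of an outlying eigenvalue in a spiked random matrix \cite{BBP}, but its mechanism is topological. The noise itself supplies a triangulated disc that fills the Hopf loop, and the loop stands out only if every such disc appears after the earliest noise cycles have died. One consequence is that the resolution of the criterion is much coarser than the data require.

The proof has three parts. First, a martingale embedding in the spirit of \cite{EMZ} compares the filtration with random Toeplitz graphs, in which all edges with the same time lag appear together. Second, we show that their clique complexes lose their first homology at edge density $N^{-1/2+\eps}$. For independent edges this is known over $\mathbb Q$ \cite{Kah}, $\mathbb F_2$ \cite{DHK} and $\ZZ$ \cite{Meh}; here only $N$ random choices govern $N^2$ edges. We adapt the dimension-reducing sprinkling of \cite{HKP} and the idea of averaging over cones \cite{Gro} to entire translation classes of cycles. Third, we construct an integer cocycle that keeps the Hopf loop alive until the cheapest disc appears.

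\section{Mathematical Background}

\subsection{Hopf bifurcations}\label{sub:hopf}
Let a smooth family $\dot x=F(x,\mu)$ undergo a nondegenerate supercritical Hopf bifurcation at $\mu_c$, with eigenvalues $\pm i\Omega_0$ and with the stable cycle on the side $\mu>\mu_c$. Take a smooth observable whose differential does not vanish on the critical eigenplane. By the Hopf theorem \cite{Kuz}, its values along the cycle satisfy, uniformly in time,
\begin{equation}\label{eq:hopf}
s(t)=\bar s+A\cos(\Omega t+\psi)+O(A^2),\qquad A^2=(\chi+o(1))(\mu-\mu_c),
\end{equation}
where $\chi>0$ and $\Omega\to\Omega_0$ as $\mu\downarrow\mu_c$. At the equilibrium, $s$ is constant, and we put $A=0$ and $\Omega=\Omega_0$.

\subsection{Phase space reconstruction}
Sample the observable at multiples of the delay $\tau$. Write $s_k=s(k\tau)$ and $\omega=\Omega\tau$. From the noisy record $y_k=s_k+\sigma\xi_k$, $1\le k\le n$, form
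\[
X_i=(y_i,\dots,y_{i+m-1})\in\mathbb R^m,\qquad 1\le i\le N:=n-m+1 .
\]
We identify $X_i$ with the vertex $i$, whose \emph{phase} is $i\omega\bmod2\pi$. The \emph{lag} of an edge $ij$ is $k=|i-j|$. The \emph{angle} of the edge, or of its lag, is
\[
\theta(k)=\operatorname{dist}(k\omega,2\pi\ZZ)\in[0,\pi].
\]

\subsection{Persistent homology}
The Vietoris--Rips complex at scale $r$ is the clique complex of the graph of pairs at Euclidean distance at most $r$. Homology has coefficients in an arbitrary fixed field. Let $\HH_1\ge\HH_2\ge\cdots$ be the lengths of the bars in degree one, padded with zeros. Thus $\HH_1$ is the functional of \cite{BEA}. Changing all pairwise distances by at most $\eta$ moves the persistence diagram by at most $\eta$ in the bottleneck distance $d_B$ \cite{CSO}.

\subsection{Auxiliary results}\label{sub:tools}
We write \emph{whp} for ``with probability tending to one'', and $x_+=\max(x,0)$. The letters $c_0$ and $C$ denote positive constants that may change from line to line. A \emph{random lag set of density $p$} contains each pair $\pm k$, $k\ge1$, independently with probability $p$. We use the following standard facts.
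\begin{enumerate}
\item Chernoff's bound holds, with worse constants, for a sum of indicators that splits into boundedly many independent families.
\item A polynomial $X$ of degree two in Gaussian variables satisfies $\|X\|_q\le q\|X\|_2$ for $q\ge2$ \cite{Jan}.
\item A continuous martingale starting at zero satisfies $\|X_1\|_q\le Cq\|\langle X\rangle_1\|_{q/2}^{1/2}$ for $q\ge2$. A continuous vector martingale with covariation $\Gamma(u)\,du$ equals $\int\Gamma^{1/2}dB$ for a Brownian motion $B$ on an extended probability space \cite{RY}.
\item Let $Z_k$ be independent centered $q\times q$ matrices with $\|Z_k\|\le2$. If $\sum\EE Z_kZ_k^{T}$ and $\sum\EE Z_k^{T}Z_k$ have norm at most $v$, then $\PP(\|\sum Z_k\|\ge x)\le2q\exp(-x^2/(2v+4x/3))$ \cite{Tro}.
\item The successive minima of a planar lattice of covolume $\Delta$, with respect to a symmetric convex body of area $V$, satisfy $\lambda_1\lambda_2\le4\Delta/V$ \cite{TV}.
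\end{enumerate}

\section{The Sharp Topological Criterion}

\subsection{Setup}
We consider a sequence of records satisfying three hypotheses.

\medskip\noindent\textbf{(H1) (Near-critical, nonresonant signal).}
Uniformly in $k$, the deterministic signal is $s_k=\bar s+A\{\cos(k\omega+\psi)+o(1)\}$, and $\omega\to\omega_0$ with $\omega_0/2\pi$ irrational.

\medskip\noindent\textbf{(H2) (Long windows).}
We have $N\to\infty$ and $m\ge N^{1-o(1)}$.

\medskip\noindent\textbf{(H3) (Observational noise).}
The $\xi_k$ are independent standard Gaussian variables, $\sigma>0$ is fixed, and
\[
\frac{A^2}{2\sigma^2}\sqrt{\frac m{\log N}}\longrightarrow\beta\in[0,\infty).
\]

By \eqref{eq:hopf}, (H1) holds as $\mu\to\mu_c$ for all but countably many delays. Hypothesis (H2) allows, for example, $m=\lfloor n/2\rfloor$. Together, (H2) and (H3) force $A\to0$. Irrationality implies that, for any fixed arc, every block of $C$ consecutive integers contains a vertex with phase in that arc, where $C$ depends on the arc.

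We rescale distances by
\[
\|X_i-X_j\|=\sigma\sqrt{2m}+\nu_N w_{ij},\qquad \nu_N=\sigma\sqrt{\tfrac12\log N}.
\]
Let $K_t$ be the clique complex of the graph $\{ij:w_{ij}\le t\}$. Bar lengths in this filtration are $\HH_j/\nu_N$.

\subsection{Filling functional}
\begin{definition}[Filling level]
Put $c(\theta)=1-\cos\theta$ and $f_t(\theta)=\frac12(\beta c(\theta)-t)_+^2$. For $t\ge-1$ and $\theta\in[0,\pi]$, put
\[
\Lambda_t(\theta)=f_t(\theta)+\sum_{j\ge1}2^j\Bigl(f_t(2^{-j}\theta)-\tfrac12\Bigr)_+ .
\]
A triple $(\theta_1,\theta_2,\theta_3)\in[0,\pi]^3$ is \emph{winding} if its sum is $2\pi$. The \emph{filling level} $T(\beta)$ is the least $t\ge-1$ for which some winding triple satisfies
\begin{equation}\label{eq:adm}
\max_i\Lambda_t(\theta_i)\le1,\qquad \sum_i\Lambda_t(\theta_i)\le2 .
\end{equation}
\end{definition}

The $j$th term of the series is $O(2^{-j})$ uniformly. Hence $\Lambda_t(\theta)$ is jointly continuous. It is nonincreasing in $t$ and vanishes for large $t$, so $T(\beta)$ is well defined.

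The proof will show that a lag of angle $\theta$ is present at level $t$ with probability about $N^{-f_t(\theta)}$. The series in $\Lambda_t$ is the additional cost of triangulating the arc under that edge by repeated bisection.

\subsection{Topological detection threshold}
\begin{theorem}[Limit law for maximum persistence]\label{thm:main}
Assume \textnormal{(H1)--(H3)}. Over every field, the following hold.
\begin{enumerate}
\item[(i)] $\HH_1/\nu_N\to\sqrt2+T(\beta)$ in probability.
\item[(ii)] $\HH_j/\nu_N\to\sqrt2-1$ in probability, for each fixed $j\ge2$.
\item[(iii)] For every small $\eps>0$, whp $K_{-\sqrt2+\eps}$ contains a loop along which the phase winds once and which is not a boundary in $K_{T(\beta)-\eps}$.
\end{enumerate}
\end{theorem}

The proof occupies Section~\ref{sec:proof}. The longest bar separates from the others exactly when $T(\beta)>-1$, and this condition can be solved explicitly.

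\begin{proposition}[The critical constant]\label{prop:critical}
Let
\[
L=3\sum_{j\ge0}2^j\Bigl(1-\cos\frac{2\pi}{3\cdot2^j}\Bigr)\approx10.7473,\qquad
\beta_c=\frac1{L+\sqrt{L^2+L-9/4}}\approx0.0457 .
\]
Then $T(\beta)=-1$ if and only if $\beta\le\beta_c$.
\end{proposition}

\begin{proof}
Put $h(\theta)=\sum_{j\ge0}2^jc(2^{-j}\theta)$. The identity $c(\theta)^2=2c(\theta)-\frac12c(2\theta)$ gives $\sum_{j\ge0}2^jc(2^{-j}\theta)^2=h(\theta)-\sin^2\theta$. Therefore
\[
\Lambda_{-1}(\theta)=\tfrac12+\bigl(\beta+\tfrac12\beta^2\bigr)h(\theta)-\tfrac12\beta^2\sin^2\theta .
\]
We show that the equilateral triple minimizes $\sum_i\Lambda_{-1}(\theta_i)$ among winding triples. First,
\[
3+2\sum_i\cos2\theta_i=|1+e^{2i\theta_1}+e^{-2i\theta_2}|^2\ge0,
\]
so $\sum_i\sin^2\theta_i\le9/4$, with equality in the equilateral case.

It remains to prove $\sum_ih(\theta_i)\ge L$. For $0\le a\le2\pi/3$, the inequality $c(2^{-j}x)\ge4^{-j}c(x)$ gives
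\begin{align*}
h(a+x)+h(a-x)-2h(a)&=2\sum_{j\ge0}2^j\cos(2^{-j}a)\,c(2^{-j}x)\\
&\ge2c(x)\Bigl(-\tfrac12+\tfrac14+\tfrac{\sqrt3}4\Bigr)\ge0 .
\end{align*}
We may thus replace the two smaller angles by their mean. It suffices to show that $g(z)=h(z)+2h(\pi-z/2)$ is nondecreasing on $[2\pi/3,\pi]$. Write $z=\pi-2y$ and use $h'(z)=\sin z+h'(z/2)$. Then
\[
g'(z)=\sin2y-2\sum_{j\ge1}\cos(2^{-j-1}\pi)\sin(2^{-j}y).
\]
This vanishes at $y=\pi/6$, where $z=\pi-z/2$. Each ratio $\sin(2^{-j}y)/\sin2y$ increases on $(0,\pi/6]$, because $x\cot x$ decreases. Hence $g'\ge0$.

The minimum of $\sum_i\Lambda_{-1}(\theta_i)$ is therefore $\frac32+\beta L+\frac12\beta^2(L-\frac94)$. It is at most $2$ exactly when $\beta\le\beta_c$. In that case the equilateral triple also satisfies the first condition in \eqref{eq:adm}.
\end{proof}

\begin{corollary}[Displacement of the detected transition]\label{cor:hopf}
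In the setting of Section~\ref{sub:hopf}, assume \textnormal{(H2)}, Gaussian white noise of fixed size $\sigma$, and $\Omega_0\tau/2\pi\notin\mathbb Q$. For fixed $b\in\mathbb R$, observe the attractor at
\[
\mu=\mu_c+b\,\frac{2\sigma^2}{\chi}\sqrt{\frac{\log N}m}.
\]
Then $\HH_1/\HH_2$ converges in probability. The limit equals $1$ if $b\le\beta_c$ and exceeds $1$ if $b>\beta_c$.
\end{corollary}

\begin{proof}
By \eqref{eq:hopf}, the hypotheses hold with $\beta=b_+$. Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:critical}.
\end{proof}

\begin{remark}[The noise floor]
For $A=0$, the theorem gives $\HH_1\sim(1-1/\sqrt2)\sigma\sqrt{\log N}$. The levels $-\sqrt2$ and $-1$ correspond to edge densities $N^{-1}$ and $N^{-1/2}$. These agree with the exponents for independent edges in \cite{AK}, despite the dependence along diagonals.
\end{remark}

\section{Proof of the Limit Law}\label{sec:proof}

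\subsection{Comparison with independent lags}
\begin{proposition}[Toeplitz comparison]\label{prop:compare}
There are an integer $\ell\le N$ with $\ell=N^{1-o(1)}$ and random variables $Y_k,Y_k^*$, $1\le k<N$, on an extended probability space, with the following properties.
\begin{enumerate}
\item[(i)] The $Y_k$ are independent and identically distributed, with $\PP(Y_k\ge y)=N^{-y_+^2/2+o(1)}$ for fixed $y$.
\item[(ii)] For fixed $r$, uniformly over distinct $k_1,\dots,k_r$ and bounded $y_1,\dots,y_r$,
\[
\PP(Y^*_{k_j}\ge y_j\text{ for all }j)\le N^{-\sum_j(y_j)_+^2/2+o(1)} .
\]
\item[(iii)] For each $\eps>0$, whp all pairs $i<j$, with $k=j-i$, satisfy
\[
w_{ij}\ge\beta c(\theta(k))-Y_k^*-\eps,
\]
and those with $i\le\ell$ also satisfy
\[
w_{ij}\le\beta c(\theta(k))-Y_k+\eps .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\rho=\min(1,m/N)(\log N)^{-10}$, $\ell=\lfloor\rho N\rfloor$ and $q=\lceil\log N\rceil$. Extend the noise to all integer times, and define
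\[
G_k(i)=\frac1{\sqrt{m\log N}}\sum_{r=0}^{m-1}\bigl(\xi_{i+r}\xi_{i+r+k}-\mathbf 1_{k=0}\bigr).
\]
If $|i-i'|\le\ell$, then $G_k(i)-G_k(i')$ has variance at most $4\ell/(m\log N)$, so its $L^q$ norm is $o(1)$. By Markov's inequality, a variable exceeds $e^5$ times its $L^q$ norm with probability at most $N^{-5}$. Hence all these differences are $o(1)$ simultaneously, whp. Define $Y_k^*$ as the maximum of $G_k(i)$ over the $N^{o(1)}$ grid points $i=1,1+\ell,1+2\ell,\dots\le N$.

\emph{Upper tails.} For a symmetric matrix $B$ with $\|B\|=o(1)$, diagonalization gives
\begin{equation}\label{eq:mgf}
\EE\exp(\xi^TB\xi-\tr B)=\exp\bigl((1+o(1))\tr B^2\bigr).
\end{equation}
Apply this to the form $\log N\sum_j(y_j)_+G_{k_j}(i_j)$. Its matrix has norm $O(\sqrt{\log N/m})$. Distinct lags occupy distinct diagonals, so $2\tr B^2=\log N\sum_j(y_j)_+^2$. Markov's inequality and a union bound over the grid prove (ii). In the same way, \eqref{eq:mgf} shows that $\max_i|G_0(i)|=o(1)$ and $\max_{k,i}|G_k(i)|=O(1)$ whp.

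\emph{Distances.} By (H1), uniformly in $i<j$,
\[
\sum_{r<m}(s_{i+r}-s_{j+r})^2=mA^2\{c(\theta(k))+o(1)\}.
\]
The cross terms between signal and noise are Gaussian with standard deviation $O(A\sqrt m)$. Since $A\to0$, they are all $o(\sqrt{m\log N})$ whp. Therefore
\[
\|X_i-X_j\|^2=2\sigma^2m+2\sigma^2\sqrt{m\log N}\,\{\beta c(\theta(k))-G_k(i)+o(1)\}.
\]
Taking square roots gives $w_{ij}=\beta c(\theta(k))-G_k(i)+o(1)$. This proves the first inequality in (iii).

\emph{Coupling.} Select each lag $k<N$ with probability $\rho$, independently of everything else. Condition on the selected set $\mathcal K$, which whp has at most $2\rho N$ elements. Write $\sqrt{\log N}\,G_k(1)=\xi^TB_k\xi$ with $B_k$ symmetric. Then
\[
\tr B_k=0,\qquad 2\tr(B_kB_l)=\delta_{kl},\qquad\|B_k\|\le m^{-1/2}.
\]
Realize $\xi$ as the value at time one of a standard Brownian motion $W$. The processes $Q_k(u)=W_u^TB_kW_u$, $k\in\mathcal K$, are martingales with covariation rates $\Gamma_{kl}=4W_u^TB_kB_lW_u$. These rates have mean $2u\delta_{kl}$ and variance at most $16u^2/m$.

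Write $dQ=\Gamma^{1/2}d\widetilde W$ for a Brownian motion $\widetilde W$, and put $Z=\int_0^1\sqrt{2u}\,d\widetilde W_u$. Then $Z$ is a standard Gaussian vector. Functional calculus gives the matrix inequality $(\Gamma^{1/2}-\sqrt{2u}\,I)^2\preceq(\Gamma-2uI)^2/(2u)$. Hence
\[
\|\langle Q_k-Z_k\rangle_1\|_{q/2}\le\int_0^1\sum_{l\in\mathcal K}\frac{\|\Gamma_{kl}-2u\delta_{kl}\|_q^2}{2u}\,du\le\frac{4q^2|\mathcal K|}m .
\]
It follows that $\|Q_k(1)-Z_k\|_q=o(1)$, and so $\max_{k\in\mathcal K}|Q_k(1)-Z_k|=o(1)$ whp.

Set $Y_k=Z_k/\sqrt{\log N}$ for $k\in\mathcal K$, and $Y_k=-\infty$ otherwise. Since $\rho=N^{-o(1)}$, property (i) holds. Since $G_k(i)=G_k(1)+o(1)$ for $i\le\ell$, so does the second inequality in (iii).
\end{proof}

For a set $E$ of edges, let $\rk E$ be the number of edges in a spanning forest of $E$.

\begin{proposition}[Appearance of a fixed graph]\label{prop:pattern}
Let $\Pi$ be a fixed finite graph with a point of the circle assigned to each vertex. Let $\theta_e$ be the circular distance between the ends of $e$. Suppose that $\rk E>\sum_{e\in E}f_t(\theta_e)$ for every nonempty edge set $E$. Then, for each $\eps>0$, whp $K_{t+\eps}$ contains a copy of $\Pi$ whose phases are within $\eps$ of the assigned points.
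\end{proposition}

\begin{proof}
Let $\Pi$ have $v$ vertices. Place them in $[1,\ell]$ with phases within a small fixed distance of the assigned points. There are at least $c_0\ell^v$ placements, and all but $O(\ell^{v-1})$ have distinct vertices and distinct edge lags. Let $X$ count those among the latter in which the lag $k$ of every edge $e$ satisfies $Y_k\ge\beta c(\theta_e)-t$.

Given one placement, there are $O(\ell^{v-\rk E})$ placements in which exactly the edges in $E$ reuse its lags. By independence of the $Y_k$,
\[
\frac{\operatorname{Var}X}{(\EE X)^2}\le\sum_{E\ne\emptyset}N^{-\rk E+\sum_{e\in E}f_t(\theta_e)+o(1)}\longrightarrow0 .
\]
Thus $X>0$ whp, and Proposition~\ref{prop:compare}(iii) gives the claim.
\end{proof}

\subsection{Vanishing of homology for random Toeplitz graphs}
\begin{theorem}[Vanishing in every characteristic]\label{thm:vanish}
Fix a field, an arc $I$ and a small $\eps>0$. Let $V_I$ be the set of vertices in $[1,\ell]$ with phase in $I$, where $N^{1-o(1)}\le\ell\le N$. Let $S$ be a random lag set of density at least $N^{-1/2+\eps}$. Whp the following holds for every $V$ with $V_I\subset V\subset[1,N]$. Every graph on $V$ that contains all edges $xy$ with $x\in V_I$, $y\in V$ and $x-y\in S$ is connected, and its clique complex has $H_1=0$.
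\end{theorem}

Taking $\ell=N$ and the whole circle for $I$ gives the statement for the random Toeplitz graph itself.

\begin{proof}
Put $p=N^{-1/2+\eps/2}$. We may assume that $S$ contains independent random lag sets $S_0,S_1,S_2,S_3$, the first three of density $p$ and the last of density $p\log^4N$.

\emph{Step 1: a progression inside $V_I$.}
Let $I$ have length $4\alpha$. Consider the lattice $\{(k,k\omega-2\pi j):k,j\in\ZZ\}$ and the box $[-\ell/5,\ell/5]\times[-\alpha,\alpha]$. The successive minima satisfy $\lambda_1\lambda_2=O(1/\ell)$. Let $q_1,q_2$ be the first coordinates of independent vectors attaining them. Put $\ell_i=\lfloor1/(30\lambda_i)\rfloor$ and
\[
B(r)=\{j_1q_1+j_2q_2:|j_i|\le r\ell_i\},\qquad P=\{j_1q_1+j_2q_2:0\le j_i\le\ell_i\}.
\]
For $r\le15$ the corresponding lattice points lie in the box. Since $\alpha<\pi$, these representations are unique. With $M=|B(1)|$, we have
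\[
M\asymp\ell,\qquad |B(r)|\le r^2M,\qquad |P|\ge M/4,\qquad P-P\subset B(1).
\]
Choose a vertex in $[\ell/3,2\ell/3]$ with phase at distance less than $\alpha$ from the center of $I$, and make it the origin. Then $B(15)\subset V_I$.

Put $U=S_1\cap B(1)$, $D=Mp^2=N^{\eps-o(1)}$ and $P_x=\{z\in P:x-z\in S_0\}$. Let $J$ denote an all-ones matrix. Whp the following hold, with absolute constants.
\begin{enumerate}
\item[(a)] $|U|\asymp pM$. Each $u\ne0$ has at most $CD$ representations as a sum of two elements of $U$, and at least $c_0D$ if $u\in B(1)$. For each $g\in B(1)$, at least $c_0|U|$ elements $b\in U$ satisfy $g-b\in B(1)$.
\item[(b)] For all vertices $x,y$, the set $P_x\cap P_y$ is nonempty, and $P_x$ is connected by edges with differences in $U$.
\item[(c)] For every $v\in B(13)$, the symmetric matrix $E_v=(\mathbf 1_{v-a-b\in S_2})_{a,b\in U}$ satisfies $\|E_v-pJ\|\le\lambda:=C\sqrt{D\log N}$.
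\end{enumerate}
Indeed, $|B(1)\cap(g-B(1))|\ge M/4$ for $g\in B(1)$. Chernoff's bound then gives (a), the first part of (b), and $|P_x|\asymp pM$.

For the other assertions, fix sets $X,X'$ of integers of equal size $\asymp pM$. The matrix $(\mathbf 1_{x-x'\in S_i})_{x\in X,x'\in X'}$ is a sum of independent matrices, one for each lag, with at most two ones in each row and column. The variance parameter in the matrix Bernstein inequality is at most $2p|X|$. The mean differs from $pJ$ by a matrix of norm at most $p$. So the matrix is within $\lambda$ of $pJ$, except with probability $N^{-5}$. Taking $X=v-U$ and $X'=U$ gives (c).

Taking $X=X'=P_x$ shows that the graph on $P_x$ has second eigenvalue at most $\lambda$. By Chernoff's bound, its degrees are at least $c_0D$. A disconnected graph with these degrees would have two eigenvalues at least $c_0D$. This proves (b).

\emph{Step 2: moving cycles into $P$.}
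Let $\mathcal Z$ be the cycle space of the graph on $P$ with differences in $U$. Consider any graph that contains this graph and joins each of its vertices $x$ to all of $P_x$. It is connected by (b). Given a closed walk $(x_i)$ in it, choose $z_i\in P_{x_i}\cap P_{x_{i+1}}$, and join $z_{i-1}$ to $z_i$ inside $P_{x_i}$. The triangles $x_ix_{i+1}z_i$ and the cones from $x_i$ over these paths show that the walk is homologous to an element of $\mathcal Z$.

This applies to every graph in the statement. It also applies to the graph $\Gamma_0$ on $B(14)$ with differences in $S_0\cup S_1\cup S_2$.

Let $\mathcal Q$ be any quotient of the first homology of the clique complex of $\Gamma_0$. Then $\mathcal Z$ maps onto $\mathcal Q$. A \emph{quadrilateral with diagonal $u$} is a closed walk $(x,y,x+u,y')$ in $\Gamma_0$. Let $d(u)$ be the dimension of the span of these quadrilaterals in $\mathcal Q$. Thus $d(-u)=d(u)$ and $d(0)=0$. Put $\bar d=M^{-1}\sum_{u\in B(14)}d(u)$. Steps 3 and 4 deduce from (a)--(c) that, for every $\mathcal Q$,
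\begin{equation}\label{eq:key}
\dim\mathcal Q\le C_\eps\,pM\,\bar d\,\log N .
\end{equation}

\emph{Step 3: filling typical walks.}
Let $R$ be a large absolute constant. Call $u\in B(14)$ \emph{cheap} if $d(u)\le R\bar d$. At most $M/R$ elements are not cheap. For $v\in B(13)$, put $U_v=\{a\in U:v-a\text{ is cheap}\}$. Then $\sum_v|U\setminus U_v|\le M|U|/R$. In particular, $|U_v|\ge|U|/2$ for all but $2M/R$ values of $v$.

For such $v$, restrict $E_v$ to $U_v$. By (c), its top eigenvalue is at least $c_0D$, and all other eigenvalues have modulus at most $\lambda$. Its top unit eigenvector is within $O(\lambda/D)=o(1)$ of the constant unit vector. Let $C_v\subset U_v$ be the set where this eigenvector is at least $1/(2\sqrt{|U|})$. Then $|U_v\setminus C_v|=o(|U|)$. For $a,b\in C_v$, the $(a,b)$ entry of the $2k$th power of the restricted matrix is at least
\[
(c_0D)^{2k}/(4|U|)-\lambda^{2k},
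\]
which is positive for a suitable constant $k=k(\eps)$. Hence there is a sequence
\begin{equation}\label{eq:walk}
a=a_0,a_1,\dots,a_{2k}=b\quad\text{in }U_v,\qquad v-a_i-a_{i+1}\in S_2 .
\end{equation}

Put $C_v=\emptyset$ for the remaining $v$. Then $\sum_v|U\setminus C_v|\le4M|U|/R$. Call $a\in U$ \emph{typical} if each of $a$ and $-a$ is missing from at most $M/100$ of the sets $C_v$. All but $800|U|/R$ elements of $U$ are typical.

Let $0=x_0,x_1,\dots,x_{2r}=0$ be a closed walk with at most $12$ steps, all typical. There is $z\in B(1)$ such that, for every odd $j$, both $x_j-x_{j-1}$ and $x_j-x_{j+1}$ lie in $C_{x_j-z}$. Indeed, these conditions exclude at most $12M/100$ points. For each odd $j$, apply \eqref{eq:walk} to these two elements, with $v=x_j-z$. This gives a path in $\Gamma_0$,
\[
x_{j-1}=x_j-a_0,\quad z+a_1,\quad x_j-a_2,\quad z+a_3,\quad\dots,\quad x_j-a_{2k}=x_{j+1}.
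\]
It differs from $(x_{j-1},x_j,x_{j+1})$ by $k$ quadrilaterals through $x_j$, with diagonals $\pm(v-a_i)$ for odd $i$. The new paths form a closed walk in which every second vertex is adjacent to $z$. That walk is a sum of quadrilaterals through $z$, with diagonals $v-a_i$ for even $i$.

The original walk is thus a signed sum of $O(k)$ quadrilaterals in $B(13)$ with cheap diagonals. Their translates by $P$ stay in $\Gamma_0$. Consequently,
\begin{equation}\label{eq:orbit}
\text{the translates of the walk by $P$ span dimension at most $C_\eps\bar d$ in $\mathcal Q$.}
\end{equation}

\emph{Step 4: few translation classes suffice.}
Fix $g\in B(1)$. By (a), there are at least $c_0|U|D$ triples in $U^3$ with sum $g$ and first entry different from $g$. At most $C|U|D/R+3|U|$ of them contain an atypical element. Each first entry accounts for at most $CD$ triples. So, if $R$ is large, at least $c_0|U|$ elements $b$ begin a walk from $0$ to $g$ with three typical steps.

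For $g=0$ this gives a triangle, whose translates by $P$ vanish in $\mathcal Q$. Appending it extends \eqref{eq:orbit} to closed walks with nine typical steps.

For each pair $\pm g\ne0$ in $B(1)$, choose one such walk $\pi(g)$, and traverse it backwards for $-g$. When $g=a\in U$, choose its first step $b$ to minimize $d(a-b)$. The edge from $0$ to $a$ and the walk $\pi(a)$ then form a quadrilateral with diagonal $a-b$. Bounding each minimum by an average and using (a), the sum of these dimensions is at most
\[
\frac C{|U|}\sum_{a,b\in U}d(a-b)\le\frac{CDM\bar d}{|U|}\le CpM\bar d .
\]
Replacing each edge by the appropriate translate of $\pi(g)$ defines a linear map $\pi$ from cycles of the complete graph on $P$ to cycles of $\Gamma_0$. We have shown that $(\mathrm{id}-\pi)\mathcal Z$ has dimension at most $CpM\bar d$ in $\mathcal Q$.

To bound $\pi\mathcal Z$, view $P$ as a rectangle in $\ZZ^2$ and work in the full simplex on $P$. One triangle replaces an edge of difference $a\in U$ by two axis-parallel edges. Repeated bisection reduces these to unit steps, and for each of the two at most two lengths occur at any depth. The remaining cycle lies in the unit grid, so it is a combination of unit squares, each made of two triangles.

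Thus $\mathcal Z$ lies in the span of boundaries of triangles from $O(|U|\log N)$ translation classes. The map $\pi$ sends each class to translates of one closed walk with nine typical steps. By \eqref{eq:orbit}, $\pi\mathcal Z$ has dimension at most $C_\eps|U|\bar d\log N$ in $\mathcal Q$. This proves \eqref{eq:key}.

\emph{Step 5: adding random diagonals.}
Start with $\mathcal Q$ equal to the whole homology group, whose dimension is at most $N^2$. Choose $u\in B(14)$ uniformly and quotient by the quadrilaterals with diagonal $u$. The dimension drops by $d(u)$. By \eqref{eq:key}, its expectation is multiplied by at most $1-1/(C_\eps pM\log N)$. After $\lceil pM\log^3N\rceil$ independent choices, the quotient is zero whp.

By Poissonization, these choices can be coupled so that whp all nonzero ones belong to $S_3$. In any graph as in the statement, a quadrilateral of $\Gamma_0$ with diagonal in $S_3$ bounds two triangles. Hence every element of $\mathcal Z$ is a boundary there, and Step 2 completes the proof.
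\end{proof}

\subsection{Upper bounds for the bars}
Fix a small $\eps>0$ and put $S=\{\pm k:Y_k\ge1-\eps\}$. This is a random lag set of density at least $N^{-1/2+\eps/2}$. By Proposition~\ref{prop:compare} and a union bound, whp every pair $i<j$ of angle $\theta$ satisfies
\begin{align}
w_{ij}&\ge\beta c(\theta)-\sqrt2-\eps,\label{eq:low}\\
w_{ij}&\le\beta c(\theta)-1+\tfrac32\eps\qquad\text{if }i\le\ell\text{ and }j-i\in S.\label{eq:up}
\end{align}

\emph{Cycles with small angles.}
Divide the circle into at least ten equal arcs $I_j$, of length $\delta$ with $\beta c(2\delta)<\eps/2$. Let $V_j$ be the set of all vertices with phase in $I_j$. By \eqref{eq:up} and Theorem~\ref{thm:vanish}, whp the subcomplexes of $K_{-1+2\eps}$ on $V_j$ and on $V_j\cup V_{j+1}$ are connected and have $H_1=0$. The same holds at all later levels.

Choose base points $o_j\in V_j$ and paths from $o_j$ to $o_{j+1}$ inside $V_j\cup V_{j+1}$. They form a loop $\gamma_0$ in $K_{-1+2\eps}$. An edge of angle less than $\delta$ lies in some $V_j\cup V_{j+1}$. Joining each vertex to its base point therefore gives the following: at any level at least $-1+2\eps$, a closed walk with all angles less than $\delta$ is homologous to its winding number times $\gamma_0$.

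\emph{General cycles.}
By Chernoff's bound, whp every pair $x,y$ admits $z\le\ell$ with $x-z,y-z\in S$ and with phase within $\delta/6$ of the midpoint of a shortest arc between their phases. If $xy$ has angle $\theta\ge\delta$, then $xz$ and $zy$ have angles at most $2\theta/3$. Repeat this subdivision until all angles are less than $\delta$. If $xy\in K_t$, then \eqref{eq:low} and \eqref{eq:up} place all the new edges in $K_{t'}$, where $t'=t+\sqrt2-1+3\eps$. Hence
\begin{equation}\label{eq:image}
\operatorname{im}\bigl(H_1(K_t)\to H_1(K_{t'})\bigr)\subset\operatorname{span}[\gamma_0]\qquad\text{for all }t\ge-\sqrt2-\eps .
\end{equation}
By \eqref{eq:low}, no bar is born earlier.

Suppose that two bars, born at $t_1\le t_2$, are both longer than $\sqrt2-1+3\eps$. Fix an interval decomposition. By \eqref{eq:image}, $[\gamma_0]$ spans the first summand at level $t_1'$, so it lies in that summand at all later levels. But it also spans the second summand at level $t_2'$, which is impossible. Thus
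\begin{equation}\label{eq:H2}
\HH_2/\nu_N\le\sqrt2-1+3\eps\qquad\text{whp.}
\end{equation}

\emph{Filling the loop.}
Let $t=T(\beta)+\eps$. Since $\Lambda_t(\theta)$ decreases strictly in $t$ while it is positive, some winding triple satisfies both inequalities in \eqref{eq:adm} strictly. Inscribe a triangle with these arcs in the circle. Bisect each arc, join its midpoint to its two ends, and repeat until all arcs are shorter than $\delta/2$. This gives a triangulated polygon $\Pi$. Its $i$th \emph{cap} consists of the $i$th central side and all edges descending from it.

We check the hypothesis of Proposition~\ref{prop:pattern}. Write $\Delta(E)=\rk E-\sum_{e\in E}f_t(\theta_e)$. We may add to $E$ every edge whose ends are connected in $E$, since this does not increase $\Delta$. Every noncentral vertex has two edges to earlier vertices. Hence $\rk E$ is at least the rank of the central sides in $E$ plus half the number of its other edges.

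If $E$ contains all three central sides, then $\Delta(E)\ge2-\sum_i\Lambda_t(\theta_i)>0$. Otherwise every cycle of $E$ lies in one cap, so $\Delta$ is additive over caps. We may then assume that $E$ lies in cap $i$. If $E$ contains the central side, then $\Delta(E)\ge1-\Lambda_t(\theta_i)>0$. If it does not, the outerplanar bound $|E|\le2\rk E-1$ gives
\[
\Delta(E)\ge\tfrac12-\bigl(\Lambda_t(\theta_i)-f_t(\theta_i)\bigr)>0 .
\]
The last inequality holds because $\Lambda_t(\theta_i)>f_t(\theta_i)$ forces $f_t(\theta_i)>\frac12$.

So whp $K_{T(\beta)+2\eps}$ contains a copy of $\Pi$ whose boundary has angles less than $\delta$ and winding number one. Thus $\gamma_0$ is a boundary at that level. By \eqref{eq:image}, a bar born at any level $t$ dies by level $\max(t',T(\beta)+2\eps)$. Therefore
\begin{equation}\label{eq:H1}
\HH_1/\nu_N\le\sqrt2+T(\beta)+3\eps\qquad\text{whp.}
\end{equation}

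\subsection{The bars created by noise}\label{sub:noise}
Fix $j$ and a small $\eps>0$. For all large $r$, we have $f_{-\sqrt2+\eps}(2\pi/r)<1-1/r$. Every edge set in a disjoint union of $r$-cycles satisfies $\rk E\ge(1-1/r)|E|$. By Proposition~\ref{prop:pattern}, whp $K_{-\sqrt2+2\eps}$ contains $j$ disjoint $r$-cycles, each winding once in steps of angle at most $4\pi/r$. We call these the \emph{early cycles}.

Whp the lags of their edges satisfy $Y_k^*\ge\sqrt2-3\eps$, and all lags of $K_{-1-5\eps}$ satisfy $Y_k^*\ge1+4\eps$. The lags of a triangle obey $k_1+k_2=k_3$. By Proposition~\ref{prop:compare}(ii), the expected number of such triples in which all lags satisfy the second bound and one satisfies the first is at most
\[
N^{2-(\sqrt2-3\eps)^2/2-(1+4\eps)^2+o(1)}+N^{1-(1+4\eps)^2+o(1)}\longrightarrow0 .
\]
The second term accounts for $k_1=k_2$. Hence whp no edge of an early cycle lies in a triangle of $K_{-1-5\eps}$, and the $j$ cycles are independent in its homology. Thus
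\begin{equation}\label{eq:Hj}
\HH_j/\nu_N\ge\sqrt2-1-7\eps\qquad\text{whp.}
\end{equation}

\subsection{Survival of the Hopf loop}
Suppose that $T(\beta)>-1$, and fix $t\in(-1,T(\beta))$. Write $f=f_t$ and $\Lambda=\Lambda_t$, and put
\[
S^*=\{k:Y_k^*\ge\beta c(\theta(k))-t\}.
\]
For each $\eps>0$, whp every lag of $K_{t-\eps}$ lies in $S^*$. A bounded number of distinct lags $k_j$ all lie in $S^*$ with probability at most $N^{-\sum_jf(\theta(k_j))+o(1)}$.

A \emph{relation} is an equation $k_1+k_2=k_3$ among elements of $S^*$, with $k_1\le k_2$. It is \emph{degenerate} if $k_1=k_2$, and \emph{winding} if its three angles sum to $2\pi$. The \emph{principal value} of $k$ is the representative of $k\omega$ in $(-\pi,\pi]$. Principal values are additive on every relation that is not winding.

\begin{proposition}[An additive lift of the phase]\label{prop:lift}
There is $\eta>0$ such that whp some map $\Theta:S^*\to\mathbb R$ has the following properties. It satisfies $\Theta(k)\equiv k\omega\pmod{2\pi}$, it is additive on every relation, and it takes the principal value whenever $\theta(k)\le\eta$.
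\end{proposition}

\begin{proof}
By compactness, there is $\kappa>0$ such that every winding triple satisfies
\begin{equation}\label{eq:margin}
\max_i\Lambda(\theta_i)\ge1+\kappa\qquad\text{or}\qquad\sum_i\Lambda(\theta_i)\ge2+\kappa .
\end{equation}

First suppose that $f(\pi/2)\le\frac12$. Then $\Lambda=f$ on $[0,\pi]$. By the first moment, whp $S^*$ contains no lag with $f\ge1+\kappa$, and no nondegenerate relation with $\sum_if(\theta_i)\ge2+\kappa$. For a degenerate relation, the latter inequality implies $f(\theta_1)+f(\theta_3)\ge1+\kappa/2$. There are only $O(N)$ candidates, so these are absent too. Hence there is no winding relation, and the principal values suffice.

From now on, suppose that $f(\pi/2)>\frac12$. Since $f(0)<\frac12$, there is a unique $\theta_0\in(0,\pi/2)$ with $f(\theta_0)=\frac12$. We have $\Lambda=f$ on $[0,2\theta_0]$, and
\begin{equation}\label{eq:rec}
\Lambda(x)=f(x)+2\Lambda(x/2)-1\qquad\text{for }2\theta_0\le x\le\pi .
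\end{equation}
Choose $\eta\in(2\theta_0,\pi)$ such that $\Lambda(x)-f(x)\le\kappa x/(4\pi)$ on $[0,\eta]$. Call a lag \emph{wide} if its angle exceeds $\eta$.

\emph{Step 1: convexity inequalities.}
If $x',x''\ge0$ and $x=x'+x''\le\pi$, then $c(x')+c(x'')\ge2c(x/2)$. Each summand of $\Lambda(x)$ is a convex nondecreasing function of some $c(2^{-j}x)$. Hence
\begin{equation}\label{eq:mid}
f(x')+f(x'')\ge2f(x/2),\qquad\Lambda(x')+\Lambda(x'')\ge2\Lambda(x/2).
\end{equation}
In a relation containing a wide lag, the other two angles satisfy $\theta'+\theta''\ge\eta$. By monotonicity and \eqref{eq:mid},
\begin{equation}\label{eq:wide}
f(\theta')+f(\theta'')\ge2f(\eta/2)=:1+\kappa_1>1 .
\end{equation}
A winding triple satisfies $\sum_ic(\theta_i)=4+4\prod_i\cos(\theta_i/2)\ge4$. Since $f$ is a convex nondecreasing function of $c$, and $c(\pi/2)=1$,
\begin{equation}\label{eq:root}
f(0)+\sum_if(\theta_i)\ge4f(\pi/2)>2 .
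\end{equation}
If moreover $\theta_1=\theta_2$, then $c(\theta_1)+c(\theta_3)\ge2$, so $f(\theta_1)+f(\theta_3)\ge2f(\pi/2)>1$. Therefore whp no winding relation is degenerate.

\emph{Step 2: peeling.}
Repeatedly delete a relation that contains, with multiplicity one, a wide lag lying in no other remaining relation. Call that lag its \emph{pivot}. The relations that remain form the \emph{core}.

Give principal values to all lags that are not pivots. Then go through the deleted relations in reverse order and solve each for its pivot. The pivot has coefficient $\pm1$, so the congruence modulo $2\pi$ is preserved. No pivot occurs in the core. It therefore suffices to show that whp the core contains no winding relation.

\emph{Step 3: exploration produces a tree.}
Define a \emph{tree} to be a list of nondegenerate relations of the following kind. The first, called the root, is winding, with angles $\theta_1,\theta_2,\theta_3$. Each later relation consists of two new lags and one wide lag that has so far occurred exactly once.

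There are $O(N^{2+j})$ candidates for a tree with $j$ later relations. By \eqref{eq:wide}, each occurs with probability at most
\[
N^{-\sum_if(\theta_i)-j(1+\kappa_1)+o(1)}.
\]
Hence whp no tree reaches $j_0=\lceil3/\kappa_1\rceil$ later relations.

We claim that whp no tree meets a further relation that has fewer than two distinct new lags. If there is one new lag, it has $O(1)$ possible values and contributes a probability factor of at most $N^{-f(0)+o(1)}$.

Suppose there is no new lag. We show that the further equation is linearly independent of those of the tree. In any $r$ relations of the tree, at most $r-1$ lags occur twice, and none occurs more often. So at least $r+2$ lags occur exactly once. A linear combination involving at most three lags therefore uses only one relation, and three distinct lags support at most one relation. Independence follows, and the number of candidates drops by a factor of order $N\ge N^{f(0)}$.

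In both cases, \eqref{eq:root} bounds the expected number of configurations by $N^{2-4f(\pi/2)+o(1)}\to0$. This proves the claim.

Now suppose that the core contains a winding relation, and take it as the root. While some wide lag occurs only once in the current tree, add another core relation containing it. Such a relation exists because peeling has stopped. By the claim, the result is again a tree. The process ends in fewer than $j_0$ steps, with a tree in which every wide lag occurs twice.

\emph{Step 4: such a tree is too costly.}
The \emph{branch} at a lag of this tree consists of that lag and all relations descending from it. Its \emph{weight} is the sum of $f$ over its lags minus the number of its relations. We show by induction that a branch whose top lag has angle $\theta$ has weight at least
\[
\Lambda(x)-\kappa x/(4\pi)\qquad\text{for every }x\in[0,\theta].
\]
By \eqref{eq:wide}, the weight is at least $f(\theta)\ge f(x)$, which settles the case $x\le\eta$. If $x>\eta$, the top lag is wide. It then has two sub-branches, with top angles $\theta'+\theta''\ge x$. Write $x=x'+x''$ with $0\le x'\le\theta'$ and $0\le x''\le\theta''$. By induction, \eqref{eq:mid} and \eqref{eq:rec}, the weight is at least
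\[
f(x)+\Lambda(x')+\Lambda(x'')-1-\frac{\kappa x}{4\pi}\ge\Lambda(x)-\frac{\kappa x}{4\pi}.
\]

Apply this to the three branches at the root. By \eqref{eq:margin}, either one has weight at least $1+\kappa/2$, or their weights sum to at least $2+\kappa/2$. A branch with $j$ relations has $O(N^{1+j})$ candidates, and a tree with $j$ later relations has $O(N^{2+j})$. In either case the expected number of occurrences is at most $N^{-\kappa/2+o(1)}$. Hence whp the core has no winding relation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (ii) follows from \eqref{eq:H2} and \eqref{eq:Hj}, and the upper bound in (i) is \eqref{eq:H1}. The lower bound in (i) follows from (iii). If $T(\beta)=-1$, then (iii) was proved in Section~\ref{sub:noise}.

Otherwise, take $t\in(-1,T(\beta))$ and $\Theta$ from Proposition~\ref{prop:lift}. On edges $i<j$ of $K_{t-\eps}$, define
\[
\zeta(i,j)=\frac{\Theta(j-i)-(j-i)\omega}{2\pi}\in\ZZ .
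\]
Additivity makes $\zeta$ a cocycle. Take an early cycle with $r$ so large that $4\pi/r\le\eta$. Along it, the signed lags sum to zero and the signed principal values sum to $2\pi$. So $\zeta$ takes the value $1$ on this cycle, which is therefore not a boundary in $K_{t-\eps}$ over any field. Letting $t\uparrow T(\beta)$ and $\eps\downarrow0$ proves (iii).
\end{proof}

\section{Applications and Results}

\subsection*{Case A: Normal form of the Hopf bifurcation}
For $\dot z=(\mu+i\Omega_0)z-z|z|^2$ with observable $\operatorname{Re}z$, we have $A^2=\mu_+$ and $\chi=1$. By Corollary~\ref{cor:hopf}, the dominant bar separates at
\[
\mu=2\beta_c\,\sigma^2\sqrt{\log N/m}\approx0.0914\,\sigma^2\sqrt{\log N/m}.
\]
This displacement toward the periodic side involves no parameter grid, smoothing or transient.

\subsection*{Case B: Growth above the threshold}
\begin{proposition}[Linear birth law]
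For all sufficiently large $\beta$, we have $T(\beta)=\frac32\beta-\frac2{\sqrt3}$.
\end{proposition}

\begin{proof}
Let $t=\frac32\beta-\frac2{\sqrt3}$. For large $\beta$, we have $f_t(\pi/2)=0$, so $\Lambda_t=f_t$. The equilateral triple has $f_t(\theta_i)=\frac23$ and satisfies \eqref{eq:adm}.

Suppose that a winding triple satisfies \eqref{eq:adm} at some $t'<t$. Then $f_t(\theta_i)\le1$, so $\theta_i\le2\pi/3+O(1/\beta)$. As the angles sum to $2\pi$, all are within $O(1/\beta)$ of $2\pi/3$. On that range $f_t$ is convex: it is $C^1$, and where it is positive, $f_t''=\beta^2\sin^2\theta+O(\beta)>0$. Thus $\sum_if_{t'}(\theta_i)>\sum_if_t(\theta_i)\ge2$, a contradiction.
\end{proof}

For large $\beta$, the limiting maximum persistence is therefore an affine function of $\mu-\mu_c$. This replaces the square-root law of the noise-free problem \cite{BEA}.

\subsection*{Case C: Arbitrary embedding parameters}
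The following elementary bound does not require long windows.

\begin{proposition}[A bound for every reconstruction]
Suppose that $|s_k-\bar s|\le2A$. From a record of length $n$, form delay vectors with any deterministic dimension $m$, delay and row stride. Let $\mathcal D$ be their persistence diagram in any degree, and let $\mathcal D_0$ be the diagram obtained from the same Gaussian noise without signal. Then whp
\[
d_B(\mathcal D,\mathcal D_0)\le C\bigl(A^2\sqrt m/\sigma+A\sqrt{\log n}\bigr).
\]
\end{proposition}

\begin{proof}
Write the difference of two delay vectors as $a+z$, with signal part $a$ and noise part $z$. Then $\|a\|\le4A\sqrt m$, which suffices if $m\le C\log n$. Otherwise, note that $\EE\|z\|^2=2\sigma^2m$ and that $z$ is a $2\sigma$-Lipschitz linear function of $\xi$. By Gaussian concentration, whp all pairs satisfy $\|z\|\ge\sigma\sqrt m$ and $|a\cdot z|\le C\sigma\|a\|\sqrt{\log n}$. Now use
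\[
\bigl|\|a+z\|-\|z\|\bigr|\le\frac{\|a\|^2+2|a\cdot z|}{\|z\|}
\]
and stability.
\end{proof}

For fixed $\sigma$ and $\mu-\mu_c=o(n^{-1/2})$, every such diagram is thus within $o(1)$ of the diagram of noise alone. By contrast, the Fourier sums of the noise are whp $O(\sigma\sqrt{n\log n})$ at all frequencies, while those of the centered signal reach $(\frac12+o(1))An$. The periodogram therefore detects the oscillation throughout the range
\[
\frac{\log n}n\ll\mu-\mu_c\ll\frac1{\sqrt n}.
\]

\section{Conclusions and Future Directions}

\subsection*{Summary of findings}
For long windows, the leading bars of a noisy near-critical reconstruction have deterministic first-order lengths over every field. All but possibly one have length $(1-1/\sqrt2+o(1))\sigma\sqrt{\log N}$. The exceptional bar exists exactly when $\beta>\beta_c$, and its length is $(\sqrt2+T(\beta)+o(1))\nu_N$.

\subsection*{Impact and relevance}
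Maximum persistence detects oscillations of amplitude of order $\sigma(\log n/n)^{1/4}$, far below the range covered by Hausdorff stability. The ratio $\HH_1/\HH_2$ reveals them without knowledge of $\sigma$. Its resolution in the parameter is nevertheless only the square root of the resolution available spectrally. Some loss of resolution near the Hopf point is unavoidable, as noted in \cite{BEA}, but the order of the loss here comes from the Euclidean Vietoris--Rips construction.

\subsection*{Scope and limitations}
The limit law concerns first-order bar lengths. It does not exclude tests that exploit smaller fluctuations or many short bars below $\beta_c$. We give no rate of convergence, so the constants should not be used as finite-sample critical values. The theorem assumes Gaussian white observational noise, a nonresonant delay, long windows and an orbit already on the attractor.

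\subsection*{Future directions}
For $m=N^{\alpha}$ with $\alpha<1$, fluctuations in the energy of individual windows enter at first order, and we expect different constants. Other open problems are the second-order law of $\HH_1$, which would give calibrated tests, and the corresponding threshold for invariant tori in higher homological degree.

\end{document}
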